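# Learning Predictive State Representations from Experience Linear in the Horizon

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that plans far ahead needs a model that stays accurate over many steps. The spectral algorithm of Boots, Siddiqi and Gordon learns a Predictive State Representation (PSR) consistently, but needs on the order of $H^2/\varepsilon^2$ steps of experience to predict $H$ steps ahead with error $\varepsilon$. We show that $H/\varepsilon^2$ is the right order, for finite actions and observations and under the same rank condition. Our algorithm corrects the spectral estimate with logarithmically many convex programs, using experiments of doubling length. The leading term of its cost contains no logarithm of $H$ and no condition number, and no mixing is assumed. Given a planner, the algorithm runs in polynomial time and is accurate for all policies at once. For uncontrolled systems, including Hidden Markov Models, it needs no planner, and its leading term is minimax optimal over PSRs in the horizon, the accuracy and the number of parameters.

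## 1. INTRODUCTION

Planning in a learned model exposes an agent to *compounding error*: small mistakes in the one-step dynamics accumulate along a plan. When the state is observed, the cost of this effect is well understood. With discount factor $\gamma$, the necessary and sufficient number of sampled transitions grows as $(1-\gamma)^{-3}$, one power less than a direct perturbation argument suggests [2]. We ask for the corresponding rate when the state is hidden.

Boots, Siddiqi and Gordon [3] gave a spectral algorithm for learning *Predictive State Representations* (PSRs), which include Partially Observable Markov Decision Processes (POMDPs) and Hidden Markov Models (HMMs). They proved it consistent when the matrix of joint moments of test features and history features has rank equal to the dimension of the system. They gave no rate. For the related HMM algorithms [6, 13], the sample size needed for $L_1$ error $\varepsilon$ on sequences of length $H$ is bounded by $H^2/\varepsilon^2$ times powers of inverse singular values.

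Later work has relied mainly on the likelihood. One line of research learns PSRs with strategic exploration [15, 9, 4, 7]. For example, the bound of [4] is of order $H^2/\varepsilon^2$ episodes, each of $H$ steps. These methods allow time-varying dynamics and need no sufficient set of histories, but they call an oracle for a nonconvex likelihood problem. For HMMs, optimal prediction rates without mixing are known, with polynomial running time when the numbers of states and observations are constant [5]. A third line refines an initial estimate by local steps. Its guarantees are empirical [8], asymptotic [10], or dependent on mixing [14].

We obtain the optimal dependence on the horizon without maximizing a likelihood. Let $d$ be the number of parameters. Apart from confidence factors and a term of order $1/\varepsilon$, our algorithm uses

* $O(d^3H/\varepsilon^2)$ steps to predict under every policy, and
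* $O(dH/\varepsilon^2)$ steps for an uncontrolled system.

We prove a lower bound of order $dH/\varepsilon^2$. We also prove that any method restricted to experiments of constant length, as in [3], needs order $H^2/\varepsilon^2$ steps. For discounted planning we recover the rate $(1-\gamma)^{-3}$ of the fully observed case. To our knowledge, a cost linear in the horizon was not previously known for controlled PSRs, nor for any polynomial-time learner of uncontrolled PSRs under the rank condition alone.

Several ingredients are borrowed. Refining a linear-algebraic estimate with experiments of doubling length, chosen from a Jacobian, is the strategy of gate set tomography in quantum information [12]. Our last step is a version of Le Cam's one-step estimator. We choose experiments with barycentric spanners [1], in a noise-tolerant form similar to [11]. The new ingredient is Lemma 2: if the $s$-step error is at most $\rho\sqrt s$ at every dyadic scale, then the model is linear in its parameters up to an error of about $\rho^2s$. This is enough for Newton's method to converge from a spectral estimate whose cost is only polylogarithmic in $H$.

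## 2. PREDICTIVE STATE REPRESENTATIONS

Let $A$ and $O$ be finite sets of actions and observations, and let $Z=A\times O$. For $z=z_1\dots z_t\in Z^t$ and matrices indexed by $Z$, write $M_z=M_{z_t}\cdots M_{z_1}$. A linear PSR of dimension $n$ is a system with

$$f^*(z)\equiv\Pr[o_{1:t}\,\|\,a_{1:t}]=m_\infty^{\mathsf T}M_zm_1,\qquad M_{ao}\in\mathbb R^{n\times n}.$$

The double bar denotes intervention. The model has $d=n^2|A||O|+2n$ parameters. A policy $\pi$ may be randomized and may depend on the whole history. With $\pi(z)=\prod_i\pi(a_i\mid z_{<i})$, the probability of $z$ is $\pi(z)f^*(z)$.

The learner may reset the system to $m_1$ at any time, and pays for each step it takes. It has two fixed routines, which together take at most $\tau\ge1$ steps. The *history routine* runs from a reset and produces a history $h$ with *indicative features* $\phi^{\mathcal H}$. The *test routine* runs a fixed policy for a fixed number of steps, ignoring what came before, and produces *characteristic features* $\phi^{\mathcal T}$. Both feature vectors have Euclidean norm at most 1. Running a history and then a test defines

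$$P=\mathbb E\big[\phi^{\mathcal T}(\phi^{\mathcal H})^{\mathsf T}\big].$$

We assume the rank condition of [3] in quantitative form: the learner knows $n$ and a number $\sigma>0$ with $\sigma_n(P)\ge\sigma$.

Accuracy is measured over a class $\Pi$ of policies that is *closed under continuation*: if $\pi\in\Pi$, then the policy that $\pi$ follows after any $z$ is also in $\Pi$. Examples are the class of all policies, the policies obtained by starting a finite-state controller with deterministic node transitions at each of its nodes, and the single policy of an uncontrolled system. For $f:Z^s\to\mathbb R$ put

$$|f|_\Pi=\sup_{\pi\in\Pi}\sum_z\pi(z)|f(z)|.$$

A *planner* receives a known function $f(z)=u^{\mathsf T}Y_zv$ on $Z^s$, of dimension at most $2n$. It returns a list of policies in $\Pi$, one of which attains at least half of $|f|_\Pi$. It uses no experience. If $\Pi$ is finite, the planner can simply return $\Pi$. For the class of all policies, value iteration is a planner, with $V_0(x)=|u^{\mathsf T}x|$ and $V_{t+1}(x)=\max_a\sum_oV_t(Y_{ao}x)$.

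### 2.1 Transformed PSRs

Let $s_h=M_hm_1/f^*(h)$ be the state after $h$. As in [3], $P=RS$. Here $R$ is the linear map from a state to its expected characteristic features, and $S=\mathbb E[s_h(\phi^{\mathcal H})^{\mathsf T}]$. Both have rank $n$. Define

$$\|x\|=\sup_{t\ge0,\ \pi}\ \sum_{z\in Z^t}\pi(z)\,|m_\infty^{\mathsf T}M_zx|,$$

where $\pi$ ranges over all policies. The states $s_h$ span $\mathbb R^n$ and have $\|s_h\|=1$, so $\|x\|$ is finite. The triangle inequality gives $\|Rx\|_2\le\|x\|$ and $\|Sc\|\le\|c\|_2$. In particular, $\|\cdot\|$ is a norm.

The identity $m_\infty^{\mathsf T}\sum_oM_{ao}=m_\infty^{\mathsf T}$ holds on each $s_h$, and therefore everywhere. It follows that the sum defining $\|x\|$ is nondecreasing in $t$. Taking action $a$ and then a nearly maximizing policy for each $o$ shows that

$$\sum_o\|M_{ao}x\|\le\|x\|.\tag{1}$$

Let $U$ contain the top $n$ left singular vectors of an estimate of $P$ with error at most $\sigma/4$. Then $\sigma_n(U^{\mathsf T}P)\ge\sigma/2$, and $\Gamma=U^{\mathsf T}R$ has inverse $S(U^{\mathsf T}P)^\dagger$. We keep $U$ fixed and work with the *Transformed PSR* (TPSR)

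$$B_{ao}=\Gamma M_{ao}\Gamma^{-1},\qquad b_1=\Gamma m_1,\qquad b_\infty^{\mathsf T}=m_\infty^{\mathsf T}\Gamma^{-1}.$$

From now on $\|b\|$ means the norm of $\Gamma^{-1}b$. Equation 1 then holds for $B$. Moreover $\|b_1\|=1$, $|b_\infty^{\mathsf T}b|\le\|b\|$, and

$$\|b\|_2\le\|b\|\le\Lambda\|b\|_2,\qquad \Lambda=4/\sigma\ge4.\tag{2}$$

All entries of $B_{ao}$ therefore lie in $[-\Lambda,\Lambda]$.

The estimator of [3] places one action between a history and a test. It works equally well with $s$ steps of a policy in that position.

**Lemma 1.** *Let $\pi$ be any policy, let $r:Z^s\to[-1,1]$, and let $X=\sum_z\pi(z)r(z)B_z$. For $\xi\le1$, we can estimate $X$ within $\xi$ in spectral norm, with probability $1-\delta$, from $O(\Lambda^4\xi^{-2}\ln(2/\delta))$ runs of length at most $s+\tau$. The same holds for $b_1$ and $b_\infty$.*

*Proof.* Run a history, then $\pi$ for $s$ steps, then a test. The matrix $P_r=\mathbb E[r\,\phi^{\mathcal T}(\phi^{\mathcal H})^{\mathsf T}]$ satisfies $U^{\mathsf T}P_r=XU^{\mathsf T}P$. By McDiarmid's inequality, the mean of $m$ independent copies of a vector of norm at most 1 has error at most $(1+\sqrt{2\ln(1/\delta)})/\sqrt m$, with probability $1-\delta$. So the stated number of runs gives $\widehat P$ and $\widehat P_r$ with Frobenius error at most $\eta=\xi/(2\Lambda^2)$.

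Put $W=(U^{\mathsf T}\widehat P)^\dagger$. Then $\|W\|_2\le\Lambda$, and

$$U^{\mathsf T}\widehat P_rW-X=\big[U^{\mathsf T}(\widehat P_r-P_r)+XU^{\mathsf T}(P-\widehat P)\big]W.$$

Equations 1 and 2 give $\|X\|_2\le\Lambda$, so the error is at most $2\Lambda^2\eta=\xi$. The same calculation applies to $b_\infty$, since $\mathbb E[\phi^{\mathcal H}]^{\mathsf T}=b_\infty^{\mathsf T}U^{\mathsf T}P$. Finally, $b_1$ is the mean of $U^{\mathsf T}\phi^{\mathcal T}$ for a test run from a reset. ∎

### 2.2 Multi-Step Operators

An *$s$-step operator* is a function $F:Z^s\to\mathbb R^{n\times n}$. Operators multiply by concatenation: $(FG)(zz')=F(z')G(z)$. Thus $B$ is a one-step operator, and $B^s(z)=B_z$. We use two seminorms:

$$\|F\|=\sup_{\pi\in\Pi,\ \|b\|\le1}\sum_z\pi(z)\|F(z)b\|,\qquad |F|_\Pi=\max_{i,j}|F_{ij}|_\Pi.$$

Closure under continuation gives $\|FG\|\le\|F\|\|G\|$. Equations 1 and 2 give

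$$\|B^s\|\le1,\qquad \Lambda^{-1}|F|_\Pi\le\|F\|\le n^2\Lambda\,|F|_\Pi.\tag{3}$$

Let $\theta$ be an estimate of $B$, and let $\Delta$ be a correction. We define the change in the $s$-step operator, its linear part, and the remainder:

$$E_s(\Delta)=(\theta+\Delta)^s-\theta^s,\qquad J_s\Delta=\sum_{i=1}^s\theta^{s-i}\Delta\,\theta^{i-1},\qquad N_s(\Delta)=E_s(\Delta)-J_s\Delta.$$

Fix the horizon $H$, and set

$$L=1+\lfloor\log_2H\rfloor,\qquad \beta=\frac1{640\,d\,n^2\Lambda^2L}.$$

Given $\rho>0$, call a scale $s$ *active* if it is a power of two with $s\le H$ and $\rho\sqrt s\le\beta$. Call $\theta$ *$\rho$-accurate* if its entries lie in $[-\Lambda,\Lambda]$ and

$$\|\theta^s-B^s\|\le\rho\sqrt s\quad\text{for every active }s.$$

In that case $\|\theta^s\|\le1+\rho\sqrt s$ at active scales. Summing a geometric series gives

$$\prod_{s\text{ active}}(1+\rho\sqrt s)\le e^{3.5\beta}\le2.\tag{4}$$

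**Lemma 2.** *Let $\theta$ be $\rho$-accurate and let $s$ be active. Suppose $\|E_t(\Delta)\|\le c\rho\sqrt t$ for all powers of two $t<s$. Then $\|N_s(\Delta)\|\le c^2L\rho^2s$.*

*Proof.* We have $N_1=0$. Squaring $\theta^t+E_t$ and subtracting the constant and linear parts gives

$$N_{2t}=\theta^tN_t+N_t\theta^t+E_t^2.$$

Hence $u_t=\|N_t\|/t$ satisfies $u_{2t}\le(1+\rho\sqrt t)u_t+c^2\rho^2/2$. Iterate this at most $L$ times and apply Equation 4. ∎

## 3. LEARNING TPSRS AT MANY TIME SCALES

**Theorem 1.** *Let $H\ge1$ and $\varepsilon,\delta\in(0,1)$. In the setting of Section 2, the algorithm below returns an $n$-dimensional TPSR whose $H$-step predictions $\widehat f$ satisfy*

$$\sup_{\pi\in\Pi}\sum_{z\in Z^H}\pi(z)\,|\widehat f(z)-f^*(z)|\le\varepsilon$$

*with probability at least $1-\delta$. Its number of steps is at most*

$$\textit{(a)}\quad C\,\frac{d^3H}{\varepsilon^2}\ln\frac{2d}\delta+T_0\quad\textit{for any }\Pi,\qquad\qquad \textit{(b)}\quad C\,\frac{dH}{\varepsilon^2}\ln\frac2\delta+T_0\quad\textit{if }|\Pi|=1.$$

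*Here $C$ is an absolute constant, and*

$$T_0=\frac{\tau H}{\varepsilon}\,\mathrm{poly}\Big(d,\frac1\sigma,\ln\frac{2H}{\varepsilon\delta}\Big).$$

*The number of arithmetic operations, planner calls and evaluations of returned policies is polynomial in $d,H,\tau,1/\sigma,1/\varepsilon,\ln(1/\delta)$, the feature dimensions and the length of the planner's lists. In particular, case (b) needs no oracle.*

Every estimate below uses fresh randomness. We argue on the event that all estimates meet their stated accuracy, and account for failures in Section 3.4.

### 3.1 Evaluating Probes in a Model

A *probe* consists of a policy $\pi\in\Pi$, a function $r:Z^s\to[-1,1]$ and a matrix position $(i,j)$. Its value on $F$ is $\sum_z\pi(z)r(z)F_{ij}(z)$. Thus $|F|_\Pi$ is the supremum of the probe values.

Lemma 1 measures probes on the true operator $B^s$. We also need their values on estimated operators, which may give negative predictions and so cannot be simulated directly. For this we use the classical Monte Carlo device of Russian roulette.

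**Lemma 3.** *Suppose that $\sum_{z\in Z^t}\pi(z)\|Y_zx\|_2\le K\|x\|_2$ for all $0\le t\le s$, all $\pi\in\Pi$ and all $x$. Let $u,v$ be unit vectors, let $\pi\in\Pi$ and let $|r|\le1$. Then $\sum_{z\in Z^s}\pi(z)r(z)u^{\mathsf T}Y_zv$ can be estimated within $\xi$, with probability $1-\delta$. The number of operations and evaluations of $\pi$ and $r$ is polynomial in the input size, $s$, $K$, $1/\xi$ and $\ln(1/\delta)$.*

*Proof.* Maintain a set of nodes $(z,x)$, starting from the empty sequence with $x=v$. At each depth, replace every node by its children $(z\,ao,\ \pi(a\mid z)Y_{ao}x)$. A child whose vector has norm $w<\kappa$ survives with probability $w/\kappa$, independently of the others, and is then rescaled to norm $\kappa$. At depth $s$, output the sum of $r(z)u^{\mathsf T}x$ over the nodes.

The vector at $z$ is $\pi(z)Y_zv$ times a nonnegative random factor of mean 1. So the output is unbiased, and the expected total norm at each depth is at most $K$. The expected number of survivors at each depth is at most $K/\kappa$.

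A node $(z,x)$ contributes to the conditional mean of the output a linear function of $x$, bounded by $K\|x\|_2$. Its survival trial therefore adds variance at most $K^2\kappa\|x\|_2$. These are martingale increments, so the total variance is at most $sK^3\kappa$.

Take $\kappa=\xi^2/(10sK^3)$, and abandon any run that exceeds ten times the bound on expected work. A run succeeds with probability at least $0.8$. Return the median of $O(\ln(2/\delta))$ runs. ∎

Suppose $\theta$ is $\rho$-accurate and all powers of two up to $s$ are active. Binary expansion and Equation 4 give $\|\theta^t\|\le2$ for all $t\le s$, and hence $\|J_t\Delta\|\le4t\|\Delta\|$. The block operator

$$Y=\begin{pmatrix}\theta&\Delta\\0&\theta\end{pmatrix}\quad\text{satisfies}\quad Y^t=\begin{pmatrix}\theta^t&J_t\Delta\\0&\theta^t\end{pmatrix}.\tag{5}$$

For each coordinate vector $\Delta$, Lemma 3 thus applies with polynomial $K$. So we can evaluate any probe on $\theta^s$, and compute its gradient with respect to $\theta$, to inverse polynomial accuracy. Equation 5 also puts each entry of $J_s\Delta$ in the form that the planner accepts.

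### 3.2 Choosing Experiments

Consider an affine family $F_0+J\Delta$, such as $\theta^s+J_s\Delta$. Here $\Delta$ has at most $d$ coordinates and ranges over a box $Q$ on which $\|\Delta\|_\infty\le2\Lambda$. The *gradient* of a probe is the vector $v$ such that $v\cdot\Delta$ is its value on $J\Delta$. Fix a tolerance $\xi$, and put $\lambda=\xi/(2\Lambda)$.

**Lemma 4.** *With polynomial work we can find an invertible matrix $V$ with the following properties. Each row $V_k$ is either a dummy row $\lambda e_j$, or a probe row, lying within $\ell_1$ distance $\lambda/(4d)$ of the gradient of a known probe. The columns $\Delta_k$ of $V^{-1}$ satisfy*

$$\|\Delta_k\|_\infty\le2/\lambda,\qquad |J\Delta_k|_\Pi\le5.$$

*Proof.* Start from $V=\lambda I$. For each $k$ and each position $(i,j)$, call the planner on $(J\Delta_k)_{ij}$. Pair each returned policy with $r=\operatorname{sign}(J\Delta_k)_{ij}$, and estimate the gradient of this probe by Lemma 3. These estimates and the vectors $\lambda e_j$ are the candidates for row $k$.

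If a candidate $v$ has $|v\cdot\Delta_k|>2$, replace row $k$ by $v$ and repeat. This more than doubles $|\det V|$. All rows have polynomially bounded norm, so Hadamard's inequality bounds the number of replacements by a polynomial.

At termination, the dummy candidates give the first inequality. Each candidate probe then has true value at most $2+1/(2d)\le2.5$ on $J\Delta_k$. The planner's guarantee gives the second inequality. ∎

Now let $F^*$ be an unknown target. For the probe of each probe row $k$, compute its value $\widehat x_k$ on $F_0$ and measure its value $\widehat y_k$ on $F^*$, both within $\xi$. Define the polytope

$$\mathcal C=\{\Delta\in Q:\ |\widehat x_k+V_k\cdot\Delta-\widehat y_k|\le4\xi\ \text{ for all probe rows }k\}.$$

It has two properties:

$$\Delta\in Q,\quad |F_0+J\Delta-F^*|_\Pi\le\xi\quad\Longrightarrow\quad\Delta\in\mathcal C,\tag{6a}$$

$$\Delta,\Delta'\in\mathcal C\quad\Longrightarrow\quad|J(\Delta-\Delta')|_\Pi\le40\,d\,\xi.\tag{6b}$$

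For 6a, the errors add up to at most $3\xi+\xi/4$. For 6b, expand

$$\Delta-\Delta'=\sum_k\big(V_k\cdot(\Delta-\Delta')\big)\Delta_k.\tag{7}$$

The coefficients have magnitude at most $8\xi$ for probe rows and at most $2\xi$ for dummy rows, so Lemma 4 gives the claim.

### 3.3 One Round of Refinement

Let $\theta$ be $\rho$-accurate, where $\rho=\beta2^{-j}$ for an integer $j\ge0$. Let $Q$ be the set of $\Delta$ for which $\theta+\Delta$ has entries in $[-\Lambda,\Lambda]$. For each active $s$, build the polytope $\mathcal C_s$ for the family $\theta^s+J_s\Delta$, the target $B^s$ and the tolerance

$$\xi_s=\Lambda L\beta\rho\sqrt s.$$

Let $\mathcal K$ be the intersection of these polytopes.

**Lemma 5.** *The set $\mathcal K$ contains $\Delta^*=B-\theta$. For every $\Delta\in\mathcal K$, the estimate $\theta+\Delta$ is $(\rho/2)$-accurate, and at all scales active for $\rho$,*

$$\|E_s(\Delta)\|\le2\rho\sqrt s,\qquad\|N_s(\Delta)\|\le4L\rho^2s.\tag{8}$$

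*Proof.* Since $E_s(\Delta^*)=B^s-\theta^s$, Lemma 2 with $c=1$ gives

$$\|N_s(\Delta^*)\|\le L\rho^2s\le L\beta\rho\sqrt s.$$

By Equations 3 and 6a, $\Delta^*\in\mathcal K$. For any $\Delta\in\mathcal K$, Equations 3 and 6b now give

$$\|J_s(\Delta-\Delta^*)\|\le40\,d\,n^2\Lambda\,\xi_s=\rho\sqrt s/16.$$

Because $L\beta\le1/80$, it follows that

$$\|J_s\Delta\|\le(1+L\beta+1/16)\rho\sqrt s\le1.5\rho\sqrt s.$$

We prove Equation 8 by induction on the scale. If its first inequality holds below $s$, then Lemma 2 with $c=2$ gives the second at $s$. Then $\|E_s(\Delta)\|\le(1.5+4L\beta)\rho\sqrt s\le2\rho\sqrt s$, which completes the induction.

The new error at an active scale is

$$\|(\theta+\Delta)^s-B^s\|=\|J_s(\Delta-\Delta^*)+N_s(\Delta)-N_s(\Delta^*)\|\le\Big(\frac1{16}+5L\beta\Big)\rho\sqrt s\le\frac{\rho\sqrt s}8.$$

Halving $\rho$ activates at most two new scales, $2\ell$ and $4\ell$, where $\ell=4^j$ was already active. Let $x\le\rho\sqrt\ell/8\le1/8$ be the new error at scale $\ell$. By submultiplicativity, the error at either new scale is at most

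$$(1+x)^4-1\le5x\le(\rho/2)\sqrt{2\ell}.\qquad∎$$

By Lemma 1, a probe at scale $s$ costs $O(\Lambda^4\xi_s^{-2}(s+\tau)\iota)$ steps, where $\iota$ is a logarithmic confidence factor. Longer experiments need less accuracy, and $(s+\tau)/s\le2\tau$. So the total cost of building $\mathcal K$ is

$$O\big(\tau L\,d^3n^4\Lambda^6\,\iota/\rho^2\big)\ \text{ steps.}\tag{9}$$

### 3.4 The Complete Algorithm

Set $\xi=\varepsilon/(42d)$ in case (a) and $\xi=\varepsilon/(4000d^3)$ in case (b). The algorithm is as follows.

1. Estimate $P$ and compute $U$. Use Lemma 1 with $s=1$ to estimate every entry of $B$ within $\beta/(n^2\Lambda|O|)$, and clip the entries to $[-\Lambda,\Lambda]$. By Equation 3, the result $\theta$ is $\beta$-accurate. Set $\rho=\beta$.

2. Until
$$\alpha\equiv\rho\sqrt H\le\min\Big\{\beta,\ \frac1{1120d^2},\ \sqrt{\frac{\xi}{170L}}\Big\},$$
build $\mathcal K$, find a point $\Delta$ in it by linear programming, replace $\theta$ by $\theta+\Delta$, and halve $\rho$.

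3. Build $\mathcal K$ once more. Estimate $b_1$ and $b_\infty$ by $c_1$ and $c_\infty$, entrywise within $\alpha/(n\Lambda)$. Append to $\Delta$ corrections $\Delta^{1}$ and $\Delta^{\infty}$ to these two vectors, with entries bounded by $\alpha/(n\Lambda)$. Call the enlarged polytope $\mathcal K'$.

4. Choose $\Delta\in\mathcal K'$ using runs of length $H$, as described below. Return the corrected parameters.

Let $f_\Delta$ denote the $H$-step predictions of the corrected parameters, and let $f_0+J\Delta$ be their linearization at $\Delta=0$. The true correction $\Delta^*$ lies in $\mathcal K'$, and $f_{\Delta^*}=f^*$. We claim that for all $\Delta\in\mathcal K'$,

$$|f_0|_\Pi\le2,\qquad|f_\Delta-f_0|_\Pi\le20\alpha,\qquad|f_\Delta-f_0-J\Delta|_\Pi\le\xi.\tag{10}$$

All powers of two up to $H$ are now active. Write $f_\Delta$ as the product of $(c_\infty+\Delta^\infty)^{\mathsf T}$, one factor $\theta^s+E_s$ for each power $s$ in the binary expansion of $H$, and $c_1+\Delta^1$. Measure the first factor in the dual norm. Any subset of the unperturbed factors has norms with product at most $e^{5.5\alpha}\le2$. By Equation 8, the perturbations have norms summing to at most $2\alpha+7\alpha=9\alpha$. This proves the first two inequalities, since $2(e^{9\alpha}-1)\le20\alpha$.

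For the third, the terms with at least two perturbations contribute at most $2(9\alpha)^2$. In the terms with one perturbation, replacing $E_s$ by $J_s\Delta$ costs at most $2\sum_s4L\rho^2s=8L\alpha^2$. The total is at most $170L\alpha^2\le\xi$, which proves the claim.

The function $J\Delta$ equals $u^{\mathsf T}Y_zv$, with $Y$ as in Equation 5, $u=(c_\infty,\Delta^\infty)$ and $v=(\Delta^1,c_1)$. So Sections 3.1 and 3.2 apply to the scalar family $f_0+J\Delta$.

*Proof of Theorem 1(a).* In step 4, build the polytope $\mathcal C$ for this scalar family, with target $f^*$ and tolerance $\xi$. To measure a probe $(\pi,r)$, run $\pi$ from a reset for $H$ steps and average $r$. This uses no features, so its cost does not involve $\sigma$. By Hoeffding's inequality, $O(d\,\xi^{-2}\ln(2d/\delta))$ runs suffice for all probes, with failure probability $\delta/3$. This gives the leading term.

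By Equations 10 and 6a, $\Delta^*\in\mathcal K'\cap\mathcal C$. Choose any $\Delta$ in this intersection. Equations 10 and 6b give

$$|f_\Delta-f^*|_\Pi\le2\xi+40d\xi\le\varepsilon.$$

It remains to count steps 1–3. Step 1 and the vector estimates in step 3 cost at most $T_0$. There are $O(\ln(2dH/(\sigma\varepsilon)))$ rounds, and their costs in Equation 9 grow geometrically. The final $\rho$ satisfies $\rho^{-2}\le H\,\mathrm{poly}(d,\Lambda,L)/\varepsilon$. So the total has the form $T_0$.

Divide failure probability $\delta/3$ among the measurements in steps 1–3, and another $\delta/3$ among the polynomially many calls to Lemma 3. Then $\iota=O(\ln(2dH/(\sigma\varepsilon\delta)))$ suffices. Finally, the constraints of each program, written in terms of the corrected parameters, are needed only to inverse polynomial accuracy. They can therefore be rounded, and the programs solved in polynomial time. ∎

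### 3.5 Optimal Dependence on the Number of Parameters

When $\Pi=\{\pi\}$, all probes in step 4 can share the same runs. We save further by whitening them.

*Proof of Theorem 1(b).* Apply Lemma 4 to the scalar family. Let $\psi(z)$ be the vector with entries $\psi_k(z)=(J\Delta_k)(z)$, where $k$ ranges over the probe rows. With the convention $0/0=0$, define

$$\mu(z)=|f_0(z)|+\frac{\|\psi(z)\|_1}d,\qquad G=\sum_z\pi(z)\frac{\psi(z)\psi(z)^{\mathsf T}}{\mu(z)}.$$

Since $\sum_z\pi(z)\mu(z)\le7$, the Cauchy–Schwarz inequality gives

$$|c\cdot\psi|_\Pi^2\le7\,c^{\mathsf T}Gc\quad\text{for all }c.\tag{11}$$

We first show that $G$ is well conditioned. The vector $\Delta=\sum_kc_k\Delta_k$ has $V_k\cdot\Delta=c_k$ and $\|\Delta\|_\infty\le2d\|c\|_\infty/\lambda$. Each probe row is within $\lambda/(4d)$ of a true gradient, so $|c_k|\le|c\cdot\psi|_\Pi+\|c\|_\infty/2$. Thus $\|c\|_\infty\le2|c\cdot\psi|_\Pi$, and Equation 11 gives $G\succeq I/(28d)$.

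The entry $G_{kl}$ is $d$ times the value on $\psi_k$ of the probe with $r=\psi_l/(d\mu)$. Lemma 3 therefore yields a symmetric $\widehat G$ with $G/2\preceq\widehat G\preceq2G$. Define

$$w(z)=\widehat G^{-1/2}\psi(z)/\mu(z),\qquad \mathcal Wf=\sum_z\pi(z)f(z)w(z).$$

We have $\|w(z)\|_2^2\le56d^3$, so $\|\mathcal Wf\|_2\le8d^{3/2}|f|_\Pi$. Under the true system, Equation 10 gives

$$\mathbb E\|w\|_2^2\le\operatorname{tr}(\widehat G^{-1}G)+56d^3|f^*-f_0|_\Pi\le2d+1120d^3\alpha\le3d.$$

By Chebyshev's inequality, the mean of $w$ over $O(d/\varepsilon^2)$ runs is within $\varepsilon/300$ of $\mathcal Wf^*$ with probability at least $0.9$. Form $O(\ln(2/\delta))$ such means, and select one that is within $2\varepsilon/300$ of more than half of them. With probability $1-\delta/3$, the selected vector $\widehat w$ is within $\varepsilon/100$ of $\mathcal Wf^*$. These runs give the leading term.

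Use Lemma 3 to approximate the affine map $\Delta\mapsto\mathcal W(f_0+J\Delta)$ within $\varepsilon/400$ throughout $\mathcal K'$. Choose $\Delta\in\mathcal K'$ to minimize the distance between this approximation and $\widehat w$. This is a convex quadratic program. At $\Delta^*$ the distance is at most $\varepsilon/100+\varepsilon/400+8d^{3/2}\xi\le0.015\varepsilon$. Hence the minimizer satisfies

$$\|\mathcal WJ(\Delta-\Delta^*)\|_2\le0.035\varepsilon.$$

By Equation 7, $J(\Delta-\Delta^*)=c\cdot\psi+g$ for some $c$, where $g$ comes from the dummy rows and $|g|_\Pi\le10d\xi$. Also $\mathcal W(c\cdot\psi)=\widehat G^{-1/2}Gc$, whose squared norm is at least $c^{\mathsf T}Gc/2$. Equation 11 now gives

$$|c\cdot\psi|_\Pi\le\sqrt{14}\,\big(0.035\varepsilon+80d^{5/2}\xi\big)\le\varepsilon/4.$$

By Equation 10, $|f_\Delta-f^*|_\Pi\le\varepsilon/4+10d\xi+2\xi\le\varepsilon$. Steps 1–3 are counted as in case (a). ∎

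## 4. PLANNING IN THE LEARNED MODEL

Take $\Pi$ to be the class of all policies. Lemma 5 at scale $s=1$ and the bounds in step 3 show that the parameter error, up to the transformation $\Gamma$, tends to zero with $\varepsilon$. So the consistency of [3] is retained. Theorem 1 also bounds the loss from planning in the learned model, even if the reward is chosen after learning.

**Corollary.** *On the event of Theorem 1, for every return function $r:Z^H\to[0,1]$, any policy maximizing $\sum_z\pi(z)r(z)\widehat f(z)$ is $2\varepsilon$-optimal in the true system.*

*Proof.* For every policy, the learned and true expected returns differ by at most $\varepsilon$. Apply this to the chosen policy and to an optimal one. ∎

Now suppose each action-observation pair has a reward in $[0,1]$, rewards are discounted by $\gamma$, and the target suboptimality is $\varepsilon'\in(0,1)$. Truncate at

$$H=\Big\lceil\frac1{1-\gamma}\ln\frac2{(1-\gamma)\varepsilon'}\Big\rceil,$$

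which loses at most $\varepsilon'/2$. Multiply the truncated return by $1-\gamma$, and apply the corollary with $\varepsilon=(1-\gamma)\varepsilon'/4$. Up to logarithmic factors, the number of steps is

$$\frac{d^3}{(1-\gamma)^3\varepsilon'^2}+\frac{\tau\,\mathrm{poly}(d,1/\sigma)}{(1-\gamma)^2\varepsilon'}.$$

The exponents of $1-\gamma$ and $\varepsilon'$ in the first term are those of the minimax rate for fully observed systems [2].

## 5. LOWER BOUNDS

We show that the leading term of Theorem 1(b) cannot be improved, and that long experiments are necessary. Both constructions are uncontrolled.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for $H\ge3$ and $\varepsilon\le c$. Consider learners that achieve $L_1$ error $\varepsilon$ at horizon $H$ with probability at least $2/3$.*

*(a) For all integers $m\ge k\ge1$, there is a family with $n=2k$, $|O|=k+2m$, $\tau=4$ and $\sigma=1/(2n)$ on which every such learner needs at least $c\,dH/\varepsilon^2$ steps.*

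*(b) There are two HMMs with $n=|O|=\tau=2$ and $\sigma=1/16$ on which every such learner whose runs have length at most $\ell$ needs at least $cH^2/(4^\ell\ell^2\varepsilon^2)$ runs.*

*Proof of (a).* The system emits $i_1,o_1,i_2,o_2,\dots$. The symbols $i_t\in\{1,\dots,k\}$ form a stationary Markov chain with transition matrix $D=I/2+\mathbf 1\mathbf 1^{\mathsf T}/(2k)$. Given this chain, the symbols $o_t=(x_t,y_t)$ are independent. Here $x_t$ is uniform on $\{1,\dots,m\}$, and $y_t=\pm1$ has mean $\eta\,\omega(i_t,i_{t+1},x_t)$. The array $\omega$ consists of $k^2m$ unknown signs, and $\eta\le1/2$.

This system has a representation with $2k$ states, "about to emit $i$" and "just emitted $i$". Let histories have length 1 or 2 with equal probability, with one-hot features recording the length and $i_1$. Let tests have length 2, with one-hot features recording the position and value of the chain symbol. Then $P$ consists of two blocks $D/(2k)$, so $\sigma_n(P)\ge1/(4k)$.

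By the Gilbert–Varshamov bound, there are at least $e^{k^2m/8}$ arrays $\omega$, any two of which differ in at least a quarter of their entries. Fix two of them. Each triple $(i_t,i_{t+1},x_t)$ falls on a differing entry with probability at least $1/8$. So with probability at least $1/16$, this happens for at least a $1/16$ fraction of the $\lfloor(H-1)/2\rfloor$ complete triples. The law of the triples does not depend on $\omega$. For $q$ independent signs, the laws with means $\eta$ and $-\eta$ have $L_1$ distance $\Omega(\min\{1,\eta\sqrt q\})$. Hence the two systems have distance $\Omega(\min\{1,\eta\sqrt H\})$ at horizon $H$.

Choose $\eta=C_1\varepsilon/\sqrt H$, with $C_1$ large enough that this distance exceeds $2\varepsilon$. A successful learner then identifies $\omega$. Even if $i_{t+1}$ is revealed together with $o_t$, each step adds at most $\eta\ln\frac{1+\eta}{1-\eta}\le3\eta^2$ to the relative entropy between any two systems. Fano's inequality, or Pinsker's inequality when $k^2m$ is bounded, therefore forces $\Omega(k^2m/\eta^2)$ steps. Since $d\le16k^2m$, the claim follows. ∎

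*Proof of (b).* A hidden sign starts uniform and flips with probability $\eta\le1/4$ at each step. Each observation equals the hidden sign with probability $3/4$. With one-hot features of single observations, $P$ has singular values $1/2$ and $(1-2\eta)/8$.

We have $\mathbb E[o_1o_H]=(1-2\eta)^{H-1}/4$. So, for a suitable constant $C_2$, the systems with flip probabilities $0$ and $\eta=C_2\varepsilon/H$ are more than $2\varepsilon$ apart at horizon $H$.

On a run of length $\ell$ they are within $L_1$ distance $2\ell\eta$, and every sequence has probability at least $4^{-\ell}$. Bounding relative entropy by the $\chi^2$ divergence gives at most $4^\ell(2\ell\eta)^2$ per run. Pinsker's inequality completes the proof. ∎

For constant $\delta$, the term $T_0$ is dominated once $1/\varepsilon$ exceeds a polynomial in $\tau$, $d$, $1/\sigma$ and $\ln H$. In this range, and for the sizes and conditioning in Theorem 2(a), the minimax cost of learning an uncontrolled PSR is $\Theta(n^2|O|H/\varepsilon^2)$ steps. Theorem 1(b) attains it in polynomial time.

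## 6. CONCLUSIONS

We have strengthened the consistency theorem for spectral PSR learning to a finite-sample guarantee whose leading term is optimal in the horizon and the accuracy. The conditioning of the features affects only a lower-order term. The gain comes from measuring the model at every dyadic time scale, which keeps the fitting problem nearly linear.

The result has limits. It assumes resets and finitely many observations, so it does not cover the kernel density extension of [3]. Accuracy for all policies relies on a planner, which is computationally expensive in general, and the power of $d$ in that case lies somewhere between one and three. Like other spectral estimates, the learned TPSR may make negative predictions, although their total mass at horizon $H$ is at most $\varepsilon$ under every policy in $\Pi$.
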